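# Entanglement-Assisted Empirical Coordination in the Cascade Network with a Classical Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natur and Pereg characterized the rates for empirical coordination of separable states in a cascade network with classical links and a classical source. We let the three users share arbitrary entanglement, and we allow a quantum source and any finite-dimensional target state. When the middle node relays by a classical rule, as in their model, we determine the capacity region. The formula is single-letter, with two quantum auxiliary systems whose dimensions we do not bound. It also gives the entanglement-assisted capacity of the isolated node network, with no restriction on the code. When the last node holds no entanglement, we determine the region for arbitrary relays, with bounded alphabets. This contains the Natur–Pereg cascade theorem.

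For classical targets, the cut-set bound is tight. We show that it can fail for quantum targets, even with unlimited entanglement and an arbitrary relay. For a two-qubit target that depends on a source bit through a small phase $\theta$, with the second link at rate zero, the optimal rate lies between $\theta$ and $7\theta$. The cut-set bound is only $O(\theta^2\log(1/\theta))$.

**Index Terms.** Quantum information theory, empirical coordination, entanglement assistance, cascade network, state redistribution.

## I. Introduction

The nodes of a network often need to act in a correlated way without exchanging all of their data. Cuff, Permuter, and Cover [1] formalized this task as coordination. In their cascade network, Alice observes a source $X$ and sends a message to Bob, who sends a message to Charlie. Classical actions $B$ and $C$ can be empirically coordinated with $X$ exactly when

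$$R_{1\to2}\ge I(X;BC),\qquad R_{2\to3}\ge I(X;C). \tag{1}$$

We call (1) the cut-set bound.

Natur and Pereg [2] introduced empirical coordination of quantum states; see also their survey [3]. Their cascade theorem concerns a classical source and targets of the form $\omega^x_{ABC}=\sum_{y,z}p(y,z|x)\,\sigma_A^x\otimes\sigma_B^y\otimes\sigma_C^z$. The region is the union, over these decompositions, of

$$R_{1\to2}\ge I(X;YZ),\qquad R_{2\to3}\ge I(X;Z). \tag{2}$$

They list entanglement assistance as a direction for future work.

Several neighboring problems are solved. With one receiver, the assisted rate is the mutual information, by the quantum reverse Shannon theorem [4]. Strong coordination of pure states in a cascade, with entanglement between adjacent nodes, is treated in [5]. Cheng, Gao, and Berta [6] characterized broadcast channel simulation with a separate link, and separate entanglement, between the sender and each receiver. A serial network whose receivers recover prescribed parts of a pure source is studied in [7]. With *tripartite* entanglement, some of the correlation between the receivers can be prepared in advance, and the problem is to determine how much.

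Our main result answers this question for a classical relay. For every target state, the region is

$$R_{1\to2}\ge I(X;YZC)+I(Y;C|Z),\qquad R_{2\to3}\ge I(X;ZC), \tag{3}$$

optimized over quantum systems $Y$ and $Z$ from which Bob can produce his output. Classical choices of $Y$ and $Z$ give back (2). We also solve the cascade for arbitrary relays when Charlie holds no entanglement.

We then compare these regions with (1). With a classical relay, almost every target forces a tradeoff between the two rates. For an explicit family of targets, the cut-set bound is off by an unbounded factor for every relay. The general region when Bob may measure his share of a tripartite resource before relaying remains open.

Sections II and III give the notation and the model. Section IV states the results. Sections V and VI contain the achievability and converse proofs, and Section VII concludes.

## II. Notation

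All systems are finite-dimensional, and $d_A$ is the dimension of $A$. Logarithms are to base 2, and $h$ is the binary entropy. We write $X^i=X_1\cdots X_i$. We use three standard facts [8].

**(F1)** *Uhlmann's theorem.* Let $\|\rho_A-\omega_A\|_1\le\varepsilon$. Every extension $\rho_{AB}$ is within $2\sqrt\varepsilon$, in trace norm, of an extension of $\omega_A$ on the same space. A channel on the purifying system maps any purification of $\rho_A$ to within $2\sqrt\varepsilon$ of any given purification of $\omega_A$.

**(F2)** *Continuity* [9]. If $\frac12\|\rho_{AB}-\sigma_{AB}\|_1\le t\le1$, then

$$|H(A|B)_\rho-H(A|B)_\sigma|\le 2t\log d_A+(1+t)\,h\!\left(\tfrac{t}{1+t}\right).$$

The bound does not depend on $d_B$.

**(F3)** If $X^n$ is in a product state, then $I(X^n;W)=\sum_i I(X_i;WX^{i-1})$.

## III. Model Definition and Physical Interpretation

### A. Coding definitions

Fix a target state $\omega_{XABC}$. The source emits $n$ copies of a purification $|\omega\rangle_{X\bar X}$ of $\omega_X$. Alice receives $\bar X^n$, and nobody acts on $X^n$. Independently of the source, the users share a state on $T_AT_BT_C$. Each share includes a copy of a finite common randomness (CR) variable $S$.

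**Definition 1.** An $(N_1,N_2,n)$ code consists of the shared state and the following operations.

- Alice applies an instrument to $\bar X^nT_A$. She obtains $A^n$ and a message $M_1\in[N_1]$ for Bob.
- Bob applies an instrument to $M_1T_B$. He obtains $B^n$ and a message $M_2\in[N_2]$ for Charlie.
- Charlie applies a channel to $M_2T_C$ and obtains $C^n$.

The relay is *classical* if Bob draws $M_2$ from a distribution $p(m_2|m_1,s)$ and then applies an arbitrary channel $M_1M_2T_B\to B^n$.

**Definition 2.** A pair $(R_{1\to2},R_{2\to3})$ is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, some code with $\log N_1\le n(R_{1\to2}+\delta)$ and $\log N_2\le n(R_{2\to3}+\delta)$ satisfies

$$\|\bar\rho-\omega_{XABC}\|_1\le\varepsilon,\qquad \bar\rho=\frac1n\sum_{i=1}^n\rho_{X_iA_iB_iC_i}. \tag{4}$$

We denote the sets of achievable pairs as follows.

| Region | Shared resource | Relay |
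|---|---|---|
| $\mathcal C_0(\omega)$ | CR only | arbitrary |
| $\mathcal C_{AB}(\omega)$ | CR and Alice–Bob entanglement | arbitrary |
| $\mathcal C_E(\omega)$ | any tripartite state | classical |
| $\mathcal C_E^+(\omega)$ | any tripartite state | arbitrary |

### B. Physical interpretation

A classical relay follows the forwarding rule of [2, Definition 1]. Messages are routed by classical equipment, and Bob uses his entanglement only to prepare his own output. This covers successive refinement, in which both receivers hear one message and Bob hears a second one.

If $X$ is classical in $\omega$, the model is equivalent to giving Alice the sequence $x^n$. Indeed, she may measure $\bar X^n$. Conversely, dephasing $X^n$ commutes with the code and does not increase the error in (4).

CR is only a convenience. Concatenating blocks in which the values of $S$ occur in the right proportions reproduces $\bar\rho$ to any accuracy.

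## IV. Main Results

### A. Cascade network with tripartite entanglement

Let $\mathscr S(\omega)$ be the set of states $\sigma_{XAYZC}$, with $Y$ and $Z$ of arbitrary finite dimension, such that

$$\mathcal F_{YZ\to B}(\sigma_{XAYZC})=\omega_{XABC}$$

for some channel $\mathcal F$.

**Theorem 1.** For every $\omega_{XABC}$, the classical-relay region $\mathcal C_E(\omega)$ is the closure of

$$\bigcup_{\sigma\in\mathscr S(\omega)}\left\{(R_{1\to2},R_{2\to3}):\ \begin{aligned}R_{1\to2}&\ge I(X;ZC)_\sigma+I(XC;Y|Z)_\sigma\\ R_{2\to3}&\ge I(X;ZC)_\sigma\end{aligned}\right\}. \tag{5}$$

The region is unchanged if (4) is replaced by the strong criterion $\|\rho_{X^nA^nB^nC^n}-\omega^{\otimes n}\|_1\le\varepsilon$.

Achievability is proved in Subsection V-B and the converse in Subsection VI-A. By the chain rule, (5) is the same as (3).

*Remark 1.* Taking $Z=B$ with $Y$ trivial, or $Y=B$ with $Z$ trivial, gives the pairs

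$$\big(I(X;BC),\,I(X;BC)\big)\quad\text{and}\quad\big(I(X;BC)+I(B;C),\,I(X;C)\big). \tag{6}$$

Thus every target can be coordinated, and each inequality in (1) can be met with equality on its own.

*Example 1.* Let $X$ be a uniform bit, and let Bob and Charlie each output $|\varphi^x\rangle$, where $|\langle\varphi^0|\varphi^1\rangle|=t<1$. In (2), purity forces $Z$ to determine $X$, so both rates are at least 1. By (6), entanglement reduces both rates to $h((1-t^2)/2)$, which vanishes as $t\to1$.

### B. Cascade network without entanglement at Charlie

Let $D=d_Xd_Ad_Bd_C$.

**Theorem 2.** The following hold for every $\omega_{XABC}$ and arbitrary relays.

(a) $\mathcal C_0(\omega)$ is the union of the regions $\{R_{1\to2}\ge I(X;YZ),\ R_{2\to3}\ge I(X;Z)\}$ over all decompositions

$$\omega=\sum_{y,z}p(y,z)\,\sigma_{XA}^{y,z}\otimes\sigma_B^{y,z}\otimes\sigma_C^z .$$

(b) $\mathcal C_{AB}(\omega)$ is the union of the regions $\{R_{1\to2}\ge I(X;BZ),\ R_{2\to3}\ge I(X;Z)\}$ over all decompositions

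$$\omega=\sum_zp(z)\,\sigma_{XAB}^z\otimes\sigma_C^z .$$

Here $Y$ and $Z$ are classical, and alphabets of size $D^2+2$ suffice. If there is no such decomposition, the region is empty.

The proof is given in Subsections V-C and VI-B.

*Remark 2.* If $X$ is classical and $\omega^x_{ABC}=\omega_A^x\otimes\omega_{BC}^x$, part (a) is the cascade theorem of [2], after renaming $(Y,Z)$ as $Y$. The converse in [2] measures the outputs in fixed bases, and the resulting distribution need not define a decomposition of $\omega$. The proof here takes the auxiliary variables from the messages instead.

### C. Isolated node

Let $C_{\rm Iso}(\omega)$ be the infimum of achievable rates $R_{1\to2}$ when the users share any tripartite state and $N_2=1$. As nothing is relayed, there is no restriction on the code.

**Corollary 3.** With $\inf\emptyset=\infty$,

$$C_{\rm Iso}(\omega)=\lim_{\delta\downarrow0}\ \inf\big\{I(XC;Y|Z)_\sigma:\ \sigma\in\mathscr S(\omega),\ I(X;ZC)_\sigma\le\delta\big\}.$$

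The proof accompanies that of Theorem 1. The capacity is finite exactly when $\omega_{XC}=\omega_X\otimes\omega_C$. Necessity follows from $I(X;ZC)\ge I(X;C)$, and sufficiency from the choice $Y=B$.

### D. The cut-set bound

Every pair in $\mathcal C_E^+(\omega)$ satisfies (1); see Subsection VI-B.

**Corollary 4.** Suppose that $C$ is classical in $\omega$, or $I(B;C)_\omega=0$, or $I(X;B|C)_\omega=0$. Then $\mathcal C_E(\omega)$ and $\mathcal C_E^+(\omega)$ both equal the region (1).

In the first case, take $Y=B$ and let $Z$ be a copy of $C$. The other two cases follow from (6). Such targets are exceptional.

**Theorem 5.** Suppose that the identity is the only channel on $BC$ that fixes $\omega_{XBC}$, and the only channel on $B$ that fixes $\omega_{BC}$. If $(I(X;BC)_\omega,R_{2\to3})$ is achievable with a classical relay, then $R_{2\to3}\ge I(X;BC)_\omega$.

The proof is given in Subsection VI-C.

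*Remark 3.* The hypotheses hold for almost every $\omega$ when $d_X,d_B,d_C\ge2$. Projecting $X$ onto two basis vectors gives two operators on $BC$ that are almost surely positive definite with trivial joint commutant. A channel fixing two such operators is the identity, by the Koashi–Imoto theorem [10]. The same argument applies to $B$, with $C$ in place of $X$. Also, $I(X;B|C)>0$ almost surely, since it is a nonzero analytic function on full-rank states. Hence, for almost every target, $\mathcal C_E(\omega)$ is strictly smaller than (1).

*Remark 4.* The restriction on the relay matters. A general relay can receive both $B$ and $C$ at rate $I(X;BC)$ and teleport $C$ at rate $2\log d_C$. So $\mathcal C_E^+(\omega)\ne\mathcal C_E(\omega)$ whenever Theorem 5 applies and $I(X;BC)>2\log d_C$.

Even a general relay cannot always attain (1). Let $X$ be uniform on $\{\pm1\}$, let $A$ be trivial, and let $\omega_\theta$ have the conditional states

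$$|\omega^x\rangle_{BC}=\frac1{\sqrt2}\sum_{c=\pm1}e^{i\theta xc}|c\rangle_B|c\rangle_C . \tag{7}$$

Here $I(X;C)=0$ and $I(X;BC)=h(\sin^2\theta)$.

**Theorem 6.** Let $0<\theta\le\pi/4$. For any shared entanglement and any relay, every achievable pair for $\omega_\theta$ satisfies

$$\frac{4\theta}{\pi}R_{1\to2}+R_{2\to3}\ \ge\ \log\frac1{\cos^2\theta}. \tag{8}$$

Moreover,

$$\theta\ \le\ \inf\{R:(R,0)\in\mathcal C_E^+(\omega_\theta)\}\ \le\ C_{\rm Iso}(\omega_\theta)\ \le\ 7\theta. \tag{9}$$

The upper bound is proved in Subsection V-D and the lower bounds in Subsection VI-D.

*Remark 5.* The gap is also unbounded additively. Treat $k=\lceil\theta^{-3/2}\rceil$ copies of $\omega_\theta$ as one letter. As $\theta\to0$, the cut-set rate $k\,h(\sin^2\theta)$ tends to zero. Yet $R_{2\to3}=0$ requires $R_{1\to2}\ge k\theta\to\infty$.

## V. Achievability Analysis

### A. Generic scheme

The following is the convex-split protocol of Anshu, Devabathini, and Jain [11]. Its decoder only selects a register, so separated receivers can run it. Part (b) is a form of Winter's measurement compression [12].

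**Lemma 7.**

(a) Let $|\sigma\rangle_{XEG}$ satisfy $\sigma_X=\omega_X$, with $G$ divided in any way between Bob and Charlie. Given shared entanglement and one message of rate $R>I(X;G)$ heard by the holders of $G$, the users can produce $|\sigma\rangle^{\otimes n}$ with vanishing error, with Alice holding $E^n$.

(b) Let $\omega_X=\sum_zp(z)\sigma_X^z$, and let $\sigma^z_{XE}$ be purifications. Given CR and one message of rate $R>I(X;Z)$, the users can produce $\big(\sum_zp(z)|z\rangle\langle z|\otimes\sigma^z_{XE}\big)^{\otimes n}$ with vanishing error. Alice holds $E^n$, and everyone who knows the message knows $Z^n$.

*Proof.* Put $N=\lceil2^{nR}\rceil$. The convex-split lemma [11], [13] states that, for $R>I(X;G)$,

$$\Big\|\frac1N\sum_{j=1}^N\sigma_{XG_j}^{\otimes n}\otimes\bigotimes_{l\ne j}\sigma_{G_l}^{\otimes n}-\omega_X^{\otimes n}\otimes\bigotimes_{l=1}^N\sigma_{G_l}^{\otimes n}\Big\|_1\to0. \tag{10}$$

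(a) The receivers share $N$ copies of $\sigma_G^{\otimes n}$, all purified by Alice. She then holds the purifying system of the second state in (10). The first state has a purification that is a uniform superposition over a register $|j\rangle$, with $|\sigma\rangle^{\otimes n}$ on $X^nE^nG_j^n$ in the $j$th term. By (F1), Alice can reach it locally with vanishing error. She measures $j$ and announces it. Each receiver keeps his part of the $j$th copy.

(b) Take $G=Z$, and let the $N$ sequences $z^n(j)$ be CR. Then (10) says that $\frac1N\sum_j\sigma_X^{z^n(j)}$ approaches $\omega_X^{\otimes n}$ in expected trace distance. For each codebook, Alice uses (F1) to approximate $N^{-1/2}\sum_j|j\rangle|\sigma^{z^n(j)}\rangle$, and measures $j$. In the ideal state, $j$ is independent of the codebook, so $z^n(j)$ is i.i.d. ∎

### B. Achievability proof for Theorem 1 and Corollary 3

We use state redistribution [14]: given many copies of a pure state on $A'YZW$, where Alice holds $A'Y$ and Bob holds $Z$, the system $Y$ can be moved to Bob with vanishing error, using entanglement and any qubit rate above $\frac12I(W;Y|Z)$. By teleportation, any classical rate above $I(W;Y|Z)$ suffices.

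Let $\sigma\in\mathscr S(\omega)$, and purify it by a system $E$.

1. Apply Lemma 7(a) with $G=ZC$, where Bob receives $Z$ and Charlie receives $C$. Bob forwards the index unchanged. This costs $I(X;ZC)$ on each link and leaves $AEY$ with Alice.
2. Redistribute $Y$ to Bob, with $A'=AE$ and $W=XC$. This costs $I(XC;Y|Z)$ on the first link.
3. Bob applies $\mathcal F^{\otimes n}$.

The relay is classical, and the final state approaches $\omega^{\otimes n}$. This proves achievability under both criteria.

For Corollary 3, suppose that $I(X;ZC)_\sigma\le\delta$. Pinsker's inequality and (F1) give a state $\sigma'$ with $\sigma'_{XZC}=\omega_X\otimes\sigma_{ZC}$ and $\|\sigma'-\sigma\|_1=O(\delta^{1/4})$. For $\sigma'$, Step 1 is exact with $N=1$, so nothing is sent to Charlie. The error in (4) is $O(\delta^{1/4})+o(1)$. By (F2), the rate in Step 2 changes by an amount that vanishes with $\delta$, uniformly in $d_Y$ and $d_Z$. Let $\delta\to0$. ∎

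### C. Achievability proof for Theorem 2

Apply Lemma 7(b) to $Z$, at rate $I(X;Z)$ on both links. Charlie prepares $\sigma_C^{z_i}$ in position $i$. On the positions where $z_i=z$, Alice now holds purifications of independent copies of $\sigma_X^z$. With high probability there are $n(p(z)+o(1))$ such positions.

For part (a), apply Lemma 7(b) to $Y$ on each of these sets of positions, using only the first link. Alice's purifying system is chosen to contain $A$, and Bob prepares $\sigma_B^{y_i,z_i}$. The added rate is $I(X;Y|Z)$.

For part (b), apply Lemma 7(a) on each set instead, with $G=B$. The added rate is $I(X;B|Z)$. ∎

### D. Achievability proof for Theorem 6

We construct $\sigma\in\mathscr S(\omega_\theta)$ with $I(X;ZC)=0$ and $I(XC;Y|Z)\le7\theta$. As in geometric phase gates [15], the phase comes from two noncommuting operations, each of strength about $\sqrt\theta$. We place them in a chain of fermionic modes, where each costs only $O(\theta)$ bits.

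*The resource.* Fix $k\ge2$, and take modes with annihilation operators $e_0,\dots,e_{2k-1},f_A,f_B$. Let $\Psi$ be the Slater determinant whose occupied modes are $(f_A+f_B)/\sqrt2$ and $(e_{2j}+e_{2j+1})/\sqrt2$ for $0\le j<k$. Divide the modes into three groups, where $1\le j<k$:

$$Z_0:\ f_B,\ \frac{e_{2j-1}+e_{2j}}{\sqrt2};\qquad Y:\ e_0,\ e_{2k-1};\qquad E:\ f_A,\ \frac{e_{2j-1}-e_{2j}}{\sqrt2}.$$

Apply the Jordan–Wigner transformation in the order $Z_0,Y,E$. Even operators in the modes of $Z_0Y$ then act only on the tensor factors $Z_0Y$, and likewise for $YE$. Since $\Psi$ has definite parity, these two marginals agree with the fermionic ones.

Put $\gamma=e_0+e_0^\dagger$ and

$$U=i\gamma(f_B+f_B^\dagger),\qquad V=-\gamma(f_A-f_A^\dagger).$$

These are anticommuting Hermitian unitaries, acting on $Z_0Y$ and $YE$ respectively. From $(f_A-f_B)\Psi=(f_A+f_B)^\dagger\Psi=0$ we get

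$$V\Psi=iU\Psi. \tag{11}$$

So $\Psi$ and $U\Psi$ are orthonormal, and in this basis $U$ and $V$ act as the first and second Pauli matrices.

*The phase.* Choose $\alpha,\beta\in(0,\pi/2)$ with

$$\tan\alpha\tan\beta=\tan\tfrac\theta2,\qquad \frac{\tan\beta}{\tan\alpha}=\tan\big(\tfrac\pi4-\tfrac\theta2\big).$$

For $x,c\in\{\pm1\}$, direct multiplication gives

$$e^{i\alpha xV}e^{i\beta cU}\Psi=\begin{pmatrix}\cos\alpha\cos\beta+ixc\sin\alpha\sin\beta\\ -x(\sin\alpha\cos\beta-ixc\cos\alpha\sin\beta)\end{pmatrix},$$

$$e^{i\alpha cU}e^{i\beta xV}\Psi=\begin{pmatrix}\cos\alpha\cos\beta-ixc\sin\alpha\sin\beta\\ -x(\cos\alpha\sin\beta-ixc\sin\alpha\cos\beta)\end{pmatrix}.$$

By the choice of angles, the ratio of corresponding entries is $e^{i\theta xc}$ in both rows. Thus

$$e^{i\alpha xV}e^{i\beta cU}\Psi=e^{i\theta xc}\,e^{i\alpha cU}e^{i\beta xV}\Psi. \tag{12}$$

Put $q=\sin^2\beta$ and $t=\tan(\theta/2)$. Then $q\le\tan^2\beta=t\,\frac{1-t}{1+t}\le\arctan t=\theta/2$.

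*The extension.* Let $Z=BZ_0$. Given $X=x$, let $\sigma$ be the marginal on $YZC$ of

$$\frac1{\sqrt2}\sum_c|c\rangle_B|c\rangle_C\otimes e^{i\alpha xV}e^{i\beta cU}\Psi. \tag{13}$$

Since $V$ acts on $YE$, we have $I(X;ZC)=0$. Bob applies $e^{-i\alpha cU}$, controlled on $B$. By (12), this leaves $|\omega^x\rangle\otimes e^{i\beta xV}\Psi$. Hence $\sigma\in\mathscr S(\omega_\theta)$.

Let $\chi_1$ be the Holevo information of the equiprobable states $e^{\pm i\beta V}\Psi$ on $Z_0Y$. Let $\chi_2$ be that of $e^{\pm i\beta U}\Psi$ on $YE$. The decoded state gives $I(XC;YZ)=2+\chi_1$. The pure state (13), with $e^{i\alpha xV}$ removed, gives $I(XC;Z)=I(C;Z)=2-I(C;YE)=2-\chi_2$. Therefore

$$I(XC;Y|Z)=\chi_1+\chi_2. \tag{14}$$

*The rate.* Let $\rho$ be the marginal of $\Psi$ on $Z_0Y$. By (11), $e^{i\beta xV}\Psi=(\cos\beta-x\sin\beta\,U)\Psi$. These states are pure, and their average marginal on $E$ is that of $\Psi$. So, for this ensemble,

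$$\chi_1=H\big((1-q)\rho+qU\rho U\big)-H(\rho)+I(X;E). \tag{15}$$

The joint state of $XE$ also arises by measuring $U$ on $\Psi$ and passing the outcome through a binary symmetric channel with crossover probability $(1+\sin2\beta)/2$. Using data processing and $h(p)\ge4p(1-p)$,

$$I(X;E)\le\sin^22\beta\le4q. \tag{16}$$

A marginal of a Slater determinant is a product over the eigenmodes of its correlation matrix, with the eigenvalues as occupation probabilities [16]. In $\rho$, the mode $f_B$ has occupation $1/2$ and is uncorrelated with the others. The remaining $k+1$ modes, in order along the chain, have correlation matrix $(\mathbb 1+K)/2$. Here $K$ is tridiagonal, with zero diagonal and off-diagonal entries $\frac1{\sqrt2},\frac12,\dots,\frac12,\frac1{\sqrt2}$.

For $t_l=\pi l/k$ with $0\le l\le k$, the vector

$$\Big(\tfrac1{\sqrt2},\ \cos t_l,\ \dots,\ \cos (k-1)t_l,\ \tfrac1{\sqrt2}\cos kt_l\Big)$$

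is an eigenvector of $K$ with eigenvalue $\cos t_l$. Thus the eigenmode $a_l$ has occupation $\lambda_l=\cos^2(t_l/2)$. Its squared overlap with $e_0$ is $w_l=1/k$, except that $w_0=w_k=1/(2k)$.

Since $\gamma a_l\gamma=-a_l+\sqrt{w_l}\,\gamma$, the occupation of $a_l$ in $U\rho U$ is $\lambda_l+w_l(1-2\lambda_l)$. The entropy of any state is at most the sum of the binary entropies of its occupations, with equality for $\rho$. Bounding $h$ by its tangent at $\lambda_l$ for $0<l<k$, we obtain

$$\begin{aligned}H\big((1-q)\rho+qU\rho U\big)-H(\rho)&\le 2h\!\left(\frac q{2k}\right)+\frac qk\sum_{l=1}^{k-1}\cos t_l\,\log\cot^2\frac{t_l}2\\ &\le 2h\!\left(\frac q{2k}\right)+\frac q\pi\int_0^\pi\cos t\,\log\cot^2\frac t2\,dt\\ &=2h\!\left(\frac q{2k}\right)+\frac{2q}{\ln2}.\end{aligned} \tag{17}$$

The second inequality holds because the integrand is symmetric about $\pi/2$ and decreases to zero on $(0,\pi/2]$. The integral is evaluated by parts.

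The same bounds hold for $\chi_2$. Indeed, $e^{i\beta cU}\Psi=(\cos\beta+c\sin\beta\,V)\Psi$, and the correlation matrix on $YE$ differs only by signs that can be absorbed into the modes. By (14)–(17),

$$I(XC;Y|Z)\le\Big(4+\frac2{\ln2}\Big)\theta+4h\!\left(\frac q{2k}\right).$$

This is below $7\theta$ for large $k$. Corollary 3 completes the proof. ∎

## VI. Converse Part Analysis

### A. Converse proof for Theorem 1 and Corollary 3

The proof hands earlier reference systems to the receiver, as in Touchette's direct-sum argument [17]. The additional point here is that Charlie's outputs can join the reference. With a classical relay, Charlie can finish before Bob touches his quantum share.

Consider a code satisfying (4). Append the relay's randomness to $S$, so that $M_2$ is a function of $(M_1,S)$. Before the receivers decode, $X^n$ is independent of $T_BT_C$. Since $M_2$ is classical and $T_B$ contains $S$,

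$$H(M_2|S)\ge I(X^n;M_2|T_BT_C)=I(X^n;M_2T_BT_C).$$

Now let Charlie decode, but not Bob. In the resulting state, put

$$Z_i=(M_2,T_B,X^{i-1},C^{i-1}).$$

Data processing and (F3) give

$$H(M_2|S)\ge I(X^n;M_2T_BC^n)\ge\sum_iI(X_i;Z_iC_i). \tag{18}$$

Since $M_1$ is classical, the chain rule gives

$$H(M_1|M_2S)\ge I(X^nC^n;M_1|M_2T_B)=\sum_iI(X_iC_i;M_1|Z_i). \tag{19}$$

Let $J$ be uniform on $[n]$ and independent of everything else. Let $\sigma$ be the state of $X=X_J$, $A=A_J$, $C=C_J$, $Y=M_1$, and $Z=(J,Z_J)$. The system $X$ is independent of $J$. We also have

$$\log N_2\ge H(M_2|S),\qquad \log N_1\ge H(M_1|S)=H(M_2|S)+H(M_1|M_2S).$$

Hence (18) and (19) yield

$$\tfrac1n\log N_2\ge I(X;ZC)_\sigma,\qquad \tfrac1n\log N_1\ge I(X;ZC)_\sigma+I(XC;Y|Z)_\sigma. \tag{20}$$

Let $\mathcal F_{YZ\to B}$ run Bob's decoder and keep $B_J$. Then $\mathcal F(\sigma)=\bar\rho$.

It remains to pass from $\bar\rho$ to $\omega$, although $d_Y$ and $d_Z$ grow with $n$. Add a pure ancilla to $Z$, so that $\mathcal F$ becomes a unitary identification $YZ\cong BE$ followed by discarding $E$. Then $\sigma$ is an extension of $\bar\rho$. By (F1), it is within $2\sqrt\varepsilon$ of an extension $\sigma'$ of $\omega$, and $\sigma'\in\mathscr S(\omega)$. Moreover,

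$$I(X;ZC)=H(X)-H(X|ZC),\qquad I(XC;Y|Z)=H(XC|Z)-H(XC|YZ).$$

By (F2), replacing $\sigma$ with $\sigma'$ changes (20) by an amount bounded in terms of $\varepsilon$ and $d_Xd_C$ alone, and this bound vanishes with $\varepsilon$. So every achievable pair lies in the closure of (5).

The strong criterion implies (4), so the converse applies to it too. Setting $N_2=1$ proves the converse of Corollary 3. ∎

### B. The cut-set bound and the converse proof for Theorem 2

For any code, $X^n$ is independent of $T_BT_C$ before Bob acts, and of $T_C$ before Charlie acts. Thus

$$\log N_1\ge I(X^n;M_1T_BT_C)\ge I(X^n;M_1M_2SB^nC^n), \tag{21}$$

$$\log N_2\ge I(X^n;M_2T_C)\ge I(X^n;M_2SC^n). \tag{22}$$

Take $J$ as above, and set $Y=M_1$, $Z=(M_2,S,J)$, and $B=B_J$. By (F3),

$$\tfrac1n\log N_1\ge I(X;YZBC),\qquad \tfrac1n\log N_2\ge I(X;ZC). \tag{23}$$

Discarding $Y$ and $Z$ and using continuity gives (1).

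Suppose now that $T_C$ consists only of $S$. Given $Z$, the system $C$ is independent of $XABY$, so $\bar\rho$ has a decomposition as in Theorem 2(b). If $T_B$ also consists only of $S$, then $B$ is independent of $XA$ given $(Y,Z)$, which gives a decomposition as in Theorem 2(a). In each case, (23) implies the stated rate inequalities for this decomposition.

To bound the alphabets, associate with each $z$ the conditional state of $XABC$, the entropy $H(X|Z=z)$, and either $H(X|Y,Z=z)$ or $H(X|B,Z=z)$. This is a point in a space of real dimension $D^2+1$. By Carathéodory's theorem, $D^2+2$ values of $z$ preserve its mean. In case (a), repeat the argument for each $z$, preserving $\sigma^z_{XAB}$ and $H(X|Y,Z=z)$. This leaves at most $D^2+1$ values of $y$.

Decompositions with these alphabets form a compact set. As $\varepsilon,\delta\to0$, a subsequence converges to a decomposition of $\omega$ that satisfies the rate inequalities. ∎

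### C. Proof of Theorem 5

We use the theorem of Fawzi and Renner [18]: for every $\rho_{PQR}$, there is a channel $\mathcal R_{Q\to QR}$ such that the root fidelity of $\rho_{PQR}$ and $\mathcal R(\rho_{PQ})$ is at least $2^{-I(P;R|Q)/2}$.

By Theorem 1 in the form (3), there is a sequence in $\mathscr S(\omega)$ with

$$I(X;YZC)+I(Y;C|Z)\to I(X;BC)_\omega,\qquad \limsup I(X;ZC)\le R_{2\to3}.$$

Identify $YZ\cong BE$ as in Subsection VI-A. Since $I(X;YZC)=I(X;BC)_\omega+I(X;E|BC)$, both $I(X;E|BC)$ and $I(Y;C|Z)$ tend to zero. Write $\approx$ when the trace distance tends to zero along the sequence.

There are channels $\mathcal R_{BC\to BCE}$ with $\mathcal R(\omega_{XBC})\approx\sigma_{XBCE}$. Every limit point of $\mathrm{Tr}_E\circ\mathcal R$ fixes $\omega_{XBC}$, so these channels converge to the identity. Their Choi states approach a pure state, so $E$ decouples in the Choi states of $\mathcal R$. As the input dimension is fixed, it follows that

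$$\sigma_{XBCE}\approx\omega_{XBC}\otimes\xi_E$$

for some states $\xi_E$. Let $\mathcal N_{B\to Z}$ append $\xi_E$ and discard $Y$. Then $\sigma_{XZC}\approx\mathcal N(\omega_{XBC})$.

There are also channels $\mathcal R'_{Z\to YZ}$ with $\mathcal R'(\sigma_{ZC})\approx\sigma_{YZC}$. Hence $\mathcal F\mathcal R'\mathcal N(\omega_{BC})\approx\omega_{BC}$. By the second hypothesis, $\mathcal F\mathcal R'\mathcal N$ converges to the identity on $B$. Therefore $\mathcal F\mathcal R'(\sigma_{XZC})\to\omega_{XBC}$. Data processing and continuity give $\liminf I(X;ZC)\ge I(X;BC)_\omega$. ∎

### D. Converse proof for Theorem 6

We combine two ideas from communication complexity: factorization bounds [19] and reduction to a polynomial in one variable [20]. Below, $x$ and $c$ range over $\{\pm1\}^n$, and expectations are uniform.

*Step 1: a fidelity bound.* For any code, let $p=\mathbb E_x\langle\omega^x|\rho^x_{B^nC^n}|\omega^x\rangle$, where $|\omega^x\rangle=\bigotimes_i|\omega^{x_i}\rangle$. We claim that

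$$p\le N_1^{4\theta/\pi}\,N_2\,\cos^{2n}\theta. \tag{24}$$

Purify the shared state to a vector $\phi$, giving the purifying system to Alice, and let each user keep his or her environment. Alice's instrument then has operators $A_{x,m}$ with $\sum_mA_{x,m}^\dagger A_{x,m}=\mathbb 1$. Bob's has operators $B_{m,l}$ with $\sum_lB_{m,l}^\dagger B_{m,l}=\mathbb 1$. Charlie applies an isometry $D_l$. Write

$$D_l\phi=2^{-n/2}\sum_c|c\rangle_{C^n}\otimes\phi_{l,c},\qquad \mathbb E_c\|\phi_{l,c}\|^2=1,$$

and define

$$b_{m,l,c}=\langle c|_{B^n}B_{m,l}\,\phi_{l,c},\qquad \xi_{x,m,l}=\mathbb E_c\,e^{-i\theta x\cdot c}A_{x,m}b_{m,l,c}.$$

The vector $\xi_{x,m,l}$ is the component along $|\omega^x\rangle$ of the branch with messages $(m,l)$. So $p=\mathbb E_x\sum_{m,l}\|\xi_{x,m,l}\|^2$. Put

$$\Gamma(x,c)=\sum_{m,l}\langle\xi_{x,m,l},A_{x,m}b_{m,l,c}\rangle,\qquad f(z)=\mathbb E_{x,c}\Big[\Gamma(x,c)\prod_{i=1}^n(1+zx_ic_i)\Big].$$

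Since $e^{-i\theta u}=\cos\theta\,(1-iu\tan\theta)$ for $u=\pm1$,

$$p=\mathbb E_{x,c}\,e^{-i\theta x\cdot c}\,\Gamma(x,c)=f(-i\tan\theta)\cos^n\theta. \tag{25}$$

We bound $f$ in two ways. For real $z\in[-1,1]$, the product in $f$ is the density of a distribution on $(x,c)$ with uniform marginals. Bob's operator $\langle c|B_{m,l}$ is a contraction that commutes with Alice's operators, so

$$\sum_{m,l}\|A_{x,m}b_{m,l,c}\|^2\le\sum_{m,l}\|A_{x,m}\phi_{l,c}\|^2=\sum_l\|\phi_{l,c}\|^2 .$$

The Cauchy–Schwarz inequality gives

$$|f(z)|\le\sqrt{pN_2}\qquad(-1\le z\le1). \tag{26}$$

For complex $|z|\le1$, write $\Gamma(x,c)=\langle a_x,b_c\rangle$, where $a_x=\bigoplus_{m,l}A_{x,m}^\dagger\xi_{x,m,l}$ and $b_c=\bigoplus_{m,l}b_{m,l,c}$. Then $\mathbb E\|a_x\|^2\le p$ and $\mathbb E\|b_c\|^2\le N_1N_2$. The kernel $\prod_i(1+zx_ic_i)$ multiplies each Fourier character of degree $r$ by $z^r$. It is therefore a contraction on vector-valued $L^2$, and

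$$|f(z)|\le\sqrt{pN_1N_2}\qquad(|z|\le1). \tag{27}$$

The map $w\mapsto\tanh(w/2)$ takes the strip $-\pi/2<\operatorname{Im}w<0$ onto the lower half-disc. It takes the real axis to the diameter, the other boundary line to the arc, and $-2i\theta$ to $-i\tan\theta$. Hadamard's three-lines theorem, with (26) and (27), gives

$$|f(-i\tan\theta)|\le\sqrt{pN_2}\;N_1^{2\theta/\pi}.$$

Together with (25), this proves (24).

*Step 2: the empirical criterion.* Take a code satisfying (4) with $0<\varepsilon<1$. Test each pair $B_iC_i$ against $|\omega^{x_i}\rangle$, and let $L$ count the failed tests. Then $\mathbb EL\le\varepsilon n$.

Modify the code as follows. In each position independently, with probability $\varepsilon$ as decided by CR, Bob and Charlie both replace their outputs with maximally mixed qubits. The message sizes are unchanged. The fidelity of the new code is

$$p=\mathbb E_x\operatorname{Tr}\Big[\rho^x_{B^nC^n}\bigotimes_i\Big((1-\varepsilon)|\omega^{x_i}\rangle\langle\omega^{x_i}|+\frac\varepsilon4\mathbb 1\Big)\Big]\ge(1-\varepsilon)^n\,\mathbb E\Big[\Big(\frac\varepsilon4\Big)^{L}\Big]\ge(1-\varepsilon)^n\Big(\frac\varepsilon4\Big)^{\varepsilon n},$$

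by Jensen's inequality. Insert this into (24), take logarithms, divide by $n$, and let $\varepsilon,\delta\to0$. This proves (8).

Finally, $\log(1/\cos^2\theta)\ge\theta^2/\ln2$. So $R_{2\to3}=0$ implies $R_{1\to2}\ge\pi\theta/(4\ln2)>\theta$, which is the first inequality in (9). The second holds because an isolated node code is a cascade code. ∎

## VII. Summary and Discussion

### A. Summary

We have determined the entanglement-assisted coordination region of the cascade with a classical relay, for arbitrary finite-dimensional sources and targets. No restriction on the relay is needed when Charlie is isolated, when he holds no entanglement, or when his output is classical. Theorems 5 and 6 show that the optimization over auxiliary systems cannot be replaced by the cut-set bound.

### B. Strong coordination vs. empirical coordination

In Theorem 1, the code reproduces the entire product state, while the converse uses only the average one-letter state. With free entanglement and a classical relay, the weaker criterion therefore saves no communication.

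### C. Future directions

Three questions remain. The first is to characterize $\mathcal C_E^+(\omega)$, which can be strictly larger than (5) and strictly smaller than (1). The second is whether (5) can be approximated with auxiliary systems of computably bounded dimension. The third is to find the best constants in (9) as $\theta\to0$.
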